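\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\bP{\mathbb P}
\def\bF{\mathbb F}
\def\bL{\mathbb L}
\def\sF{\mathcal F}
\def\sG{\mathcal G}
\def\sH{\mathcal H}
\def\sR{\mathcal R}
\def\sS{\mathcal S}
\def\sZ{\mathcal Z}
\def\sN{\mathcal N}
\def\sU{\mathcal U}
\def\sD{\mathcal D}
\def\1{\mathbf 1}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\Tr}{Tr}
\def\pf{\noindent{\bf Proof.} }
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\title{A global maximum principle for mean-field control of sub-diffusions with strictly increasing subordinators}
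\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field control of stochastic differential equations driven by a sub-diffusion $B_{L_t}$, where $B$ is a Brownian motion and $L$ is the inverse of an independent subordinator. Zhang and Chen proved a first order maximum principle when the subordinator has positive drift, the control domain is convex and the coefficients are linear in the law. We treat every strictly increasing subordinator, including the stable ones, and allow non-convex control domains and nonlinear dependence on the law. The forward and backward mean-field equations are shown to be well posed in $L^2$ under Lipschitz conditions. For $C^1$ data with standard growth bounds, an optimal control minimizes a first order Hamiltonian while the sub-diffusion is inactive. If the data also have bounded continuous second derivatives, it satisfies a condition of Peng's type while the sub-diffusion is active. The adjoint equations run on three clocks, $dt$, $dL_t$ and the renewal measure, and their mean-field terms involve Palm expectations. Examples show that neither feature can be dropped, and that the condition of Peng's type can fail for compound Poisson subordinators.
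\end{abstract}

\section{Introduction}\label{S:1}

Mean-field equations describe a typical member of a large population that feels the other members only through their distribution. They go back to McKean \cite{McK}, and since the work of Lasry and Lions \cite{LL} they have been standard models in control theory and economics. The noise in these models is usually Brownian. In a medium with traps, or in a market where trading stops for random periods, a sub-diffusion is more suitable. This is a Brownian motion run with the inverse of an independent subordinator. The basic case is the scaling limit of random walks with heavy-tailed waiting times \cite{MS}. There the subordinator is stable and has no drift.

For Brownian noise, the stochastic maximum principle (SMP) on a general control domain is due to Peng \cite{P}. Mean-field versions are given in \cite{AD,CD} for convex domains and in \cite{BDL,BLM,SS} for general ones. For sub-diffusions without mean-field interaction, Zhang and Chen proved the SMP first for subordinators with positive drift \cite{ZC1} and recently for all strictly increasing subordinators \cite{ZC3}. Their mean-field paper \cite{ZC2} is our starting point. It establishes the well-posedness of mean-field forward and backward equations (MF-SDEs and MF-BSDEs) and an SMP for convex domains, all under the assumption of a positive drift. The later papers \cite{FM,ZC4} on mean-field teams and coupled forward-backward systems keep this assumption, and the time changes in \cite{DH} are absolutely continuous too. Distribution dependent forward equations with time-changed noise are studied in \cite{SZSW}, and time-changed mean-field games in \cite{CDM,JS}.

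\medskip

We now describe the setting. Let $B$ be a Brownian motion on $\R^d$, and let $S$ be an independent subordinator with drift $\kappa\ge0$ and L\'evy measure $\nu$. We assume that $S$ is strictly increasing, that is,
\begin{equation}\label{e:S}
\kappa>0\quad\hbox{or}\quad\nu(0,\infty)=\infty .
\end{equation}
Then $L_t:=\inf\{r>0:S_r>t\}$ is continuous. With $\mu_t$ denoting the law of $X_t$, the state equation and the cost are
\begin{align}
dX_t&=b(t,X_t,\mu_t,u_t)\,dt+\delta(t,X_t,\mu_t,u_t)\,dL_t+\sigma(t,X_t,\mu_t,u_t)\,dB_{L_t},\qquad X_0=x_0,\label{e:state}\\
J(u)&=\E\Big[\int_0^Tf(t,X_t,\mu_t,u_t)\,dt+\int_0^Tg(t,X_t,\mu_t,u_t)\,dL_t+h(X_T,\mu_T)\Big].\label{e:cost}
\end{align}

The case $\kappa=0$ has a difficulty that is absent without interaction. To form the adjoint equation one interchanges an agent and an independent copy of it, and the two run on different clocks. In \cite{ZC2} the interchange is made by means of the density $dL_t/dt$. When $\kappa=0$ there is no density, and the two clocks are mutually singular. Our solution is to disintegrate
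$$
\bP(d\omega)\,dL_t(\omega)=m(dt)\,\bP^t(d\omega),
$$
where $m(t):=\E[L_t]$ is the renewal function and $\bP^t$ is the Palm measure of $dL$. One may think of $\bP^t$ as the law of an agent conditioned to be active at time $t$, which is a null event if $\kappa=0$.

Our principal result is Theorem \ref{T:SMP}. The contributions of the paper are the following.

\begin{enumerate}
\item[(i)] Under \eqref{e:S}, MF-SDEs and MF-BSDEs with Lipschitz coefficients and square integrable data are well posed in unweighted $L^2$ spaces over the filtration of $B_L$ (Theorems \ref{T:SDE} and \ref{T:BSDE}). The backward equations have the three clocks $dt$, $dL_t$, $m(dt)$ and an orthogonal martingale part. Their $dL_t$ and $m(dt)$ generators may depend on the law of the solution under $\bP^t$.

\item[(ii)] The necessary and the sufficient conditions for convex domains in \cite[Theorems 6.7 and 7.1]{ZC2} extend to $\kappa=0$ and to random $C^1$ coefficients that are nonlinear in the law (Theorems \ref{T:SMP}(iii) and \ref{T:suff}). The necessary condition holds pointwise.

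\item[(iii)] For an arbitrary Borel control domain we prove a global SMP (Theorem \ref{T:SMP}(i),(ii)). At inactive times it is a Pontryagin condition and needs only $C^1$ data. At active times it is a condition of Peng's type. The control may enter $\sigma$, and in that case we assume bounded continuous second derivatives in the state and the law. To our knowledge this mean-field result is new for $\kappa>0$ as well, apart from the Brownian case.

\item[(iv)] An explicitly solved problem shows that $\bP^t$ cannot be replaced by $\bP$ and that $m(dt)$ cannot in general be absorbed in the other two clocks. A second example shows that \eqref{e:S} cannot be dropped from the global SMP.
\end{enumerate}

Several ideas are borrowed. The clock $t+L_t$, spikes measured in operational time, and the division of the SMP into an active and an inactive part come from \cite{ZC3}. That averages of the first variation are negligible in a spike expansion is the key observation of \cite{BDL,BLM}; we obtain it by a weak convergence argument. The papers \cite{ZC2,ZC3,ZC4} solve backward equations in a filtration that knows the path of $L$ at time $0$, with exponential weights in \cite{ZC3}. We stay in the filtration of $B_L$ and allow an orthogonal martingale as in \cite{EH}. In this filtration $B_L$ is a sliceable BMO martingale, and our estimates are of the kind used by Delbaen and Tang \cite{DT}.

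\medskip

The transpose of a matrix $a$ is $a^*$, and $a_1\cdot a_2:=\Tr(a_1^*a_2)$. The norm of $L^k(\bP)$ is $\|\cdot\|_k$, and exponents $k$ are always finite. We put $|Y|_I:=\sup_{t\in I}|Y_t|$. The law of $\zeta$ is $\bP_\zeta$. A prime on a random variable means that it is evaluated at a second sample point $\omega'$, and $\E'$ is integration against $\bP(d\omega')$. Double primes are used in the same way. Constants $C$ may change from line to line.

Section \ref{S:2} contains the estimates for the clock and the Palm measures. Sections \ref{S:3} and \ref{S:4} treat the forward and backward equations. The control problem is set up in Section \ref{S:5}. Necessary conditions are proved in Section \ref{S:6} and sufficient ones in Section \ref{S:7}. The examples are in Section \ref{S:8}.

\section{Preliminaries on the sub-diffusion and its clock}\label{S:2}

Fix $T>0$. Condition \eqref{e:S} is in force everywhere except in Proposition \ref{P:CP}. We realize $(B,S)$ on its canonical path space, with the completed Borel $\sigma$-field. After removing a Borel null set we obtain a sample space $\Omega$ on which every path of $S$ is strictly increasing and unbounded and satisfies $S_r=\kappa r+\sum_{s\le r}(S_s-S_{s-})$. Set
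$$
M_t:=B_{L_t},\qquad A_t:=t+L_t,\qquad m(t):=\E[L_t].
$$
Since $\bP(L_t>r)\le e^t(\E e^{-S_1})^r$, the function $m$ is finite and continuous, and $m(0)=0$. Its Stieltjes measure is the renewal measure $m(dt)=\int_0^\infty\bP(S_r\in dt)\,dr$.

The \emph{active set} is $\sR:=\{(t,\omega):t>0,\ L_s(\omega)<L_t(\omega)\hbox{ for all }s<t\}$. Its complement in $(0,S_r]$ is the union of the intervals $(S_{s-},S_s]$, $s\le r$. These have total length $S_r-\kappa r$, and $L$ is constant on each of them. Hence, as in \cite[Lemma 2.3]{ZC3},
\begin{equation}\label{e:active}
\1_{\sR^c}\,dL_t=0\qquad\hbox{and}\qquad\1_{\sR}\,dt=\kappa\,dL_t .
\end{equation}
With $\ell:=(1+\kappa)^{-1}\1_{\sR}$, this gives $dL_t=\ell_t\,dA_t$ and $dt=(1-\ell_t)\,dA_t$. We let $\Pi$ be the finite measure $\bP(d\omega)\,dA_t(\omega)$ on $[0,T]\times\Omega$ and write $\bL^k:=L^k(\Pi)$.

Let $\bF'=\{\sF'_t\}$ be the usual augmentation of the filtration generated by $M$.

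\begin{lemma}\label{L:filt}
The filtration $\bF=\bF'$ has the following properties, with $\rho(r)=r+m(r)$.
\begin{enumerate}
\item[\rm(F1)] $M$ is a continuous square integrable $\bF$-martingale, and $\langle M^i,M^j\rangle=\1_{\{i=j\}}L$.
\item[\rm(F2)] $\E[A_t-A_s\mid\sF_s]\le\rho(t-s)$ for $0\le s\le t\le T$, where $\rho$ is a finite non-decreasing deterministic function with $\rho(0+)=0$.
\end{enumerate}
\end{lemma}

\pf Let $\{\sG_r\}$ be the augmented filtration of the L\'evy process $(B,S)$. Each $L_t$ is an integrable stopping time for it, and $\sF'_t\subset\sG_{L_t}$. Optional stopping gives (F1) for $\{\sG_{L_t}\}$. As the quadratic variation of $M^1$, the process $L$ is $\bF'$-adapted, so (F1) holds for $\bF'$. The process $\wh S_r:=S_{L_s+r}-S_{L_s}$ is a copy of $S$ independent of $\sG_{L_s}$. Since $S_{L_s}\ge s$, we have $L_t-L_s\le\inf\{r:\wh S_r>t-s\}$. Thus $\E[L_t-L_s\mid\sG_{L_s}]\le m(t-s)$, and (F2) follows. \qed

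Until the end of Section \ref{S:4}, $\bF=\{\sF_t\}$ is any filtration that satisfies the usual conditions, (F1) and (F2). The set $\sR$ is then predictable. For an interval $I=[t_0,t_1]\subset[0,T]$ put $\rho_I:=\rho(t_1-t_0)$. The next lemma takes the place of the bound $dL_t\le\kappa^{-1}dt$. Its two parts are forms of the inequalities of \'Emery and Fefferman; see \cite{DT}.

\begin{lemma}\label{L:clock}
Let $Y$ be c\`adl\`ag and adapted, let $\psi$ be progressively measurable, and let $k\ge1$. Then
\begin{align}
\Big\|\int_I|Y_t|\,dA_t\Big\|_k&\le k\rho_I\,\big\||Y|_I\big\|_k,\label{e:emery}\\
\E\Big[\Big(\int_I|\psi_t|\,dA_t\Big)^2\Big]&\le4\rho_I\,\E\int_I|\psi_t|^2\,dA_t.\label{e:feff}
\end{align}
The same inequalities hold with $L$ in place of $A$.
\end{lemma}

\pf The right continuous process $\E[A_{t_1}\mid\sF_t]-A_t$ is bounded by $\rho_I$ on $I$. So $\E[A_{t_1}-A_\tau\mid\sF_\tau]\le\rho_I$ for every stopping time $\tau$ with values in $I$. For $\tau_r:=\inf\{t\in I:|Y_t|>r\}$ we get
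$$
\E\int_I\1_{\{|Y_t|>r\}}\,dA_t\le\E[A_{t_1}-A_{\tau_r};\,\tau_r\le t_1]\le\rho_I\,\bP(|Y|_I>r).
$$
Integration in $r$ proves \eqref{e:emery} for $k=1$.

Let $\zeta\ge0$ be a bounded random variable and $W_t:=\E[\zeta\mid\sF_t]$. By optional projection,
$$
\E\Big[\zeta\int_I|\psi_t|\,dA_t\Big]=\E\int_IW_t|\psi_t|\,dA_t .
$$
For $\psi=Y$ and $k>1$, the case already proved and Doob's inequality bound the right side by
$$
\rho_I\,\E[|W|_I|Y|_I]\le k\rho_I\|\zeta\|_{k/(k-1)}\big\||Y|_I\big\|_k .
$$
For general $\psi$ we use the Cauchy--Schwarz inequality and $\E\int_IW_t^2\,dA_t\le4\rho_I\|\zeta\|_2^2$. Taking the supremum over $\zeta$ gives both inequalities. The proof for $L$ is identical. \qed

Let $\sS^k$ be the space of c\`adl\`ag adapted processes with $\|Y\|_{\sS^k}:=\||Y|_{[0,T]}\|_k<\infty$. By \eqref{e:emery}, $A_T$ has moments of all orders and
\begin{equation}\label{e:embed}
\|Y\|_{\bL^k}\le\rho(T)^{1/k}\|Y\|_{\sS^k}.
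\end{equation}

The measure $\bP(d\omega)\,dL_t(\omega)$ has time marginal $m(dt)$, and $\Omega$ is a standard Borel space. By the disintegration theorem (see \cite{Ka}) there is a probability kernel $t\mapsto\bP^t$, unique $m$-a.e., such that for all Borel $\psi\ge0$,
\begin{equation}\label{e:palm}
\E\int_0^T\psi_t\,dL_t=\int_0^T\E^t[\psi_t]\,m(dt).
\end{equation}
Here $\E^t$ is the expectation under the \emph{Palm measure} $\bP^t$. A Borel $\bP$-null set is $\bP^t$-null for $m$-a.e.\ $t$. A function that is jointly measurable for the completed $\sigma$-field agrees with a Borel function outside such a set. Hence \eqref{e:palm} applies to these functions as well, and $\E^t[\psi_t]$ is determined $m$-a.e.\ by the $dL_t\,d\bP$-class of $\psi$. By Fubini's theorem,
\begin{equation}\label{e:swap}
\E\int_0^T\E'[\psi(t,\omega,\omega')]\,dL_t(\omega)=\E'\int_0^T\E^t[\psi(t,\cdot,\omega')]\,m(dt)
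\end{equation}
whenever the left side converges absolutely.

\begin{remark}\label{R:palm}\rm
If $\kappa>0$, then \eqref{e:active} gives $\bP^t=\bP(\,\cdot\mid t\in\sR)$ and $m(dt)=\kappa^{-1}\bP(t\in\sR)\,dt$. By a theorem of Neveu, the density of $m$ has a continuous positive version $\vartheta$. If $\kappa=0$, then $\bP(t\in\sR)=0$ for every $t$ by a theorem of Kesten. Both results can be found in \cite[Chapter 1]{Be}. In the second case $\bP^t$ is singular to $\bP$ for $m$-a.e.\ $t$, and almost surely $dL_t$ is singular to both $dt$ and $m(dt)$.
\end{remark}

\section{Existence and uniqueness for MF-SDEs}\label{S:3}

In order to cover linearized equations, we let the coefficients depend on the random variable $X_t$ as an element $[X_t]$ of $L^2(\bP;\R^n)$. Consider
\begin{equation}\label{e:SDE}
dX_t=b(t,X_t,[X_t])\,dt+\delta(t,X_t,[X_t])\,dL_t+\sigma(t,X_t,[X_t])\,dM_t,\qquad X_0=x_0\in\R^n,
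\end{equation}
where $b,\delta$ take values in $\R^n$ and $\sigma$ in $\R^{n\times d}$. The first two terms add up to $\beta\,dA_t$, where
\begin{equation}\label{e:beta}
\beta:=(1-\ell)b+\ell\delta .
\end{equation}

\begin{hypothesis}\label{H:SDE}\rm
For fixed $(x,\zeta)\in\R^n\times L^2(\bP;\R^n)$ the coefficients are progressively measurable, and
\begin{enumerate}
\item[(i)] $\E\int_0^T|b(t,0,0)|^2dt+\E\int_0^T(|\delta(t,0,0)|^2+|\sigma(t,0,0)|^2)\,dL_t<\infty$;
\item[(ii)] $|\varphi(t,x_1,\zeta_1)-\varphi(t,x_2,\zeta_2)|\le C_0(|x_1-x_2|+\|\zeta_1-\zeta_2\|_2)$ for $\varphi=b,\delta,\sigma$.
\end{enumerate}
\end{hypothesis}

Coefficients $\varphi(t,x,\bP_\zeta)$ that are Lipschitz in $x$ and for the Wasserstein distance $\mathcal W_2$ satisfy (ii). So this hypothesis includes the one in \cite[Theorem 3.3]{ZC2}.

\begin{theorem}\label{T:SDE}
Under Hypothesis \ref{H:SDE}, equation \eqref{e:SDE} has a unique solution $X\in\sS^2$. Let $\bar X$ be the solution starting from $x_0$ for a second set of coefficients satisfying the hypothesis, and put
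$$
D_t:=\int_0^t(\beta-\bar\beta)(s,\bar X_s,[\bar X_s])\,dA_s+\int_0^t(\sigma-\bar\sigma)(s,\bar X_s,[\bar X_s])\,dM_s .
$$
Then for every $k\ge2$,
\begin{equation}\label{e:stab}
\|X-\bar X\|_{\sS^k}\le C\|D\|_{\sS^k},
\end{equation}
where $C$ depends only on $k$, $C_0$, $\rho$, $T$ and the dimensions.
\end{theorem}

\pf Fix $k\ge2$. Suppose that $\alpha,\gamma$ are progressively measurable and $|\alpha|\vee|\gamma|\le C_0Y$ on $I=[t_0,t_1]$, with $Y$ continuous and adapted. Apply \eqref{e:emery} to $Y$ with exponent $k$ and to $Y^2$ with exponent $k/2$. Together with the Burkholder--Davis--Gundy (BDG) inequality this yields
\begin{equation}\label{e:small}
\Big\|\,\Big|\int_{t_0}^\cdot\alpha\,dA+\int_{t_0}^\cdot\gamma\,dM\Big|_I\Big\|_k
\le C(\rho_I+\rho_I^{1/2})\big\||Y|_I\big\|_k\le\tfrac14\big\||Y|_I\big\|_k,
\end{equation}
provided $I$ is short enough. Divide $[0,T]$ into finitely many intervals of this kind.

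Take $k=2$ and an initial value in $L^2(\sF_{t_0})$. By \eqref{e:feff}, Doob's inequality and Hypothesis \ref{H:SDE}, the Picard map of \eqref{e:SDE} acts on the continuous adapted processes on $I$ with square integrable supremum. If two inputs differ by $\xi$, then \eqref{e:small} with $Y_t=|\xi_t|+\||\xi|_I\|_2$ shows that the outputs differ by at most $\frac12\||\xi|_I\|_2$ in norm. Existence and uniqueness follow interval by interval.

Now let $\xi:=X-\bar X$. Then $\xi=D+\int\alpha\,dA+\int\gamma\,dM$ with $|\alpha_t|\vee|\gamma_t|\le C_0(|\xi_t|+\|\xi_t\|_2)$. By \eqref{e:small},
$$
\big\||\xi|_I\big\|_2\le\|\xi_{t_0}\|_2+2\|D\|_{\sS^2}+\tfrac12\big\||\xi|_I\big\|_2 ,
$$
and iteration gives \eqref{e:stab} for $k=2$. For $k>2$, let $\xi^j$ be $\xi$ stopped when $|\xi|$ first reaches $j$. Using \eqref{e:small} with $Y=|\xi^j|+\|\xi\|_{\sS^2}$ we find
$$
\tfrac34\big\||\xi^j|_I\big\|_k\le\|\xi^j_{t_0}\|_k+2\|D\|_{\sS^k}+\tfrac14\|\xi\|_{\sS^2}\le\|\xi^j_{t_0}\|_k+C\|D\|_{\sS^k}.
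$$
Iterate and let $j\to\infty$. \qed

\section{Existence and uniqueness for MF-BSDEs with three clocks}\label{S:4}

Write $A^1_t:=t$, $A^2_t:=L_t$ and $A^3_t:=m(t)$. We consider
\begin{equation}\label{e:BSDE}
dY_t=\sum_{i=1}^3F_i(t;Y,Z)\,dA^i_t+Z_t\,dM_t+dN_t,\qquad Y_T=\xi .
\end{equation}

\begin{definition}\rm
Let $\sZ$ be the space of progressively measurable $\R^{n\times d}$-valued processes with $Z=\1_{\sR}Z$ and $\E\int_0^T|Z_t|^2dL_t<\infty$. Let $\sN$ be the space of c\`adl\`ag square integrable $\R^n$-valued martingales $N$ with $N_0=0$ and $\langle N,M^j\rangle=0$ for all $j$. A \emph{solution} of \eqref{e:BSDE} is a triple $(Y,Z,N)\in\sS^2\times\sZ\times\sN$ that satisfies it in integrated form.
\end{definition}

Note that $\sZ\subset\bL^2$ by \eqref{e:active}.

\begin{hypothesis}\label{H:BSDE}\rm
Each $F_i$ assigns to $(Y,Z)\in\sS^2\times\sZ$ a progressively measurable $\R^n$-valued process, and for $i=1,2,3$:
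\begin{enumerate}
\item[(i)] $\E\int_0^T|F_i(t;0,0)|^2\,dA^i_t<\infty$;
\item[(ii)] if two pairs differ by $(y,z)$, the corresponding values of $F_i$ differ by at most $C_0d_i(t)$, $dA^i_t\,d\bP$-a.e., where
$$
d_1(t):=|y_t|+\|y_t\|_2,\qquad d_3(t):=d_1(t)+\big(\E^t[|y_t|^2+|z_t|^2]\big)^{1/2},\qquad d_2(t):=d_3(t)+|z_t| .
$$
\end{enumerate}
\end{hypothesis}

For example, $F_2$ may be a Lipschitz function of $Y_t$, $Z_t$, the law of $Y_t$ under $\bP$, and the law of $(Y_t,Z_t)$ under $\bP^t$.

\begin{theorem}\label{T:BSDE}
Under Hypothesis \ref{H:BSDE}, equation \eqref{e:BSDE} has a unique solution for every $\xi\in L^2(\sF_T;\R^n)$.
\end{theorem}

\pf We first work on $I=[t_0,t_1]$, with terminal value $\xi\in L^2(\sF_{t_1})$ and the norm
$$
\|(y,z)\|_I^2:=\E|y|_I^2+\E\int_I|z_t|^2dL_t .
$$
By Hypothesis \ref{H:BSDE}(ii), the values of $F_i$ on $I$ depend only on the restriction of its arguments to $I$. Formula \eqref{e:palm} shows that for $i=2,3$,
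$$
\E\int_I\E^t[|y_t|^2+|z_t|^2]\,dA^i_t=\E\int_I(|y_t|^2+|z_t|^2)\,dL_t .
$$
The increments of $A^1$ and $A^3$ over $I$ are at most $\rho_I$. So \eqref{e:emery} gives $\E\int_Id_i^2\,dA^i\le C(1+\rho_I)\|(y,z)\|_I^2$ for all $i$. By the Cauchy--Schwarz inequality for $i=1,3$ and by \eqref{e:feff} for $i=2$,
\begin{equation}\label{e:di}
\E\Big[\Big(\int_Id_i(t)\,dA^i_t\Big)^2\Big]\le C\rho_I(1+\rho_I)\|(y,z)\|_I^2 .
\end{equation}
In the same way $\int_I|F_i(t;0,0)|\,dA^i_t\in L^2(\bP)$.

Given $(y,z)$, the continuous process $K_t:=\sum_i\int_{t_0}^tF_i(s;y,z)\,dA^i_s$ therefore has $|K|_I\in L^2(\bP)$. The Kunita--Watanabe decomposition provides a unique $Z$ vanishing off $\sR$ and a unique martingale $N$ orthogonal to $M$ such that
$$
\E[\xi-K_{t_1}\mid\sF_t]=\E[\xi-K_{t_1}\mid\sF_{t_0}]+\int_{t_0}^tZ_s\,dM_s+N_t,\qquad t\in I .
$$
Put $Y_t:=K_t+\E[\xi-K_{t_1}\mid\sF_t]$ and $\Phi(y,z):=(Y,Z)$. Solutions on $I$ correspond exactly to fixed points of $\Phi$. Let a hat denote the difference of the quantities belonging to two inputs. Doob's inequality, orthogonality and \eqref{e:di} give
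$$
\|(\wh Y,\wh Z)\|_I^2\le C\,\E|\wh K|_I^2\le C\rho_I(1+\rho_I)\|(\wh y,\wh z)\|_I^2 ,
$$
with $C$ independent of $I$ and $\xi$. Thus $\Phi$ is a contraction on all intervals shorter than a fixed length. Solving backwards from $T$ on finitely many such intervals proves the theorem. \qed

\begin{remark}\label{R:filt}\rm
Let $\wt\bF$ be the filtration of \cite{ZC2}, in which the path of $L$ on $[0,T]$ is known at time $0$.

(i) If $\kappa>0$, then $\wt\bF$ satisfies (F1) and (F2) with $\rho(r)=(1+\kappa^{-1})r$, and $\sN=\{0\}$ by \cite[Theorem 2.2]{ZC2}. Remark \ref{R:palm} gives $\|z_t\|_2^2\le\E^t|z_t|^2$ for $z\in\sZ$ and a.e.\ $t$. Any term $F\,dt$ can be written as $\kappa F\,dL_t+\1_{\sR^c}\vartheta^{-1}F\,m(dt)$. Hence Theorem \ref{T:BSDE} contains \cite[Theorem 4.5]{ZC2}, where the $dt$ generator also depends on $Z$.

(ii) If $\kappa=0$, the conclusion of the theorem is false for $\wt\bF$. For $\xi$ a function of $L_T$, the equation $dY=-Y\,dL+Z\,dM+dN$ forces $Y_0=e^{L_T}\xi$. Since $L_T$ is unbounded, this need not be square integrable.
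\end{remark}

\section{The mean-field control problem}\label{S:5}

From now on $\bF=\bF'$. The control domain $U$ is a non-empty Borel subset of a Euclidean space.

Let $\mathcal P_2$ be the set of probability measures on $\R^n$ with $|\mu|_2:=(\int|y|^2\mu(dy))^{1/2}<\infty$, equipped with $\mathcal W_2$. We use the Lions derivative (see \cite{CD}): $\partial_\mu\varphi(\bP_\zeta)(\zeta)$ is the Fr\'echet gradient of $\zeta\mapsto\varphi(\bP_\zeta)$ on $L^2(\bP;\R^n)$. A continuous function $\varphi(x,\mu)$ of a Euclidean variable and a measure is \emph{of class $C^1$} if $\nabla_x\varphi(x,\mu)$ and $\partial_\mu\varphi(x,\mu)(y)$ exist and are jointly continuous. In that case
\begin{equation}\label{e:chain}
\frac d{d\lambda}\varphi(x+\lambda z,\bP_{\zeta+\lambda\xi})=\nabla_x\varphi\cdot z+\E'[\partial_\mu\varphi(\zeta'+\lambda\xi')\cdot\xi'],
\end{equation}
with the derivatives taken at $(x+\lambda z,\bP_{\zeta+\lambda\xi})$. It is \emph{of class $C^2$} if these two derivatives are of class $C^1$ in $(x,\mu)$ and $((x,y),\mu)$, respectively.

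The data in \eqref{e:state}--\eqref{e:cost} may depend on $\omega$. They and their derivatives are assumed measurable for the product of the progressive $\sigma$-field ($\sF'_T$ in the case of $h$) and the Borel $\sigma$-field of the other variables. In statements about $h$ the variables $t$ and $u$ are to be omitted.

\begin{hypothesis}\label{H:1}\rm
The functions $b,\delta,\sigma,f,g,h$ are continuous in $u$ and of class $C^1$ in $(x,\mu)$. Let $\mu^0$ be the point mass at $0$. For $\varphi=b,\delta,\sigma$,
$$
|\varphi(t,0,\mu^0,u)|\le C_0(1+|u|),\qquad|\nabla_x\varphi|+|\partial_\mu\varphi(y)|\le C_0 ,
$$
and for $\varphi=f,g,h$,
$$
|\varphi(t,0,\mu^0,u)|\le C_0(1+|u|^2),\qquad|\nabla_x\varphi|+|\partial_\mu\varphi(y)|\le C_0(1+|x|+|y|+|\mu|_2+|u|).
$$
\end{hypothesis}

This is assumed throughout Sections \ref{S:6} and \ref{S:7}. The next two hypotheses are used only where stated.

\begin{hypothesis}\label{H:2}\rm
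The functions $b,\delta,\sigma,f,g,h$ are of class $C^2$ in $(x,\mu)$, and all their second order derivatives are bounded by $C_0$.
\end{hypothesis}

\begin{hypothesis}\label{H:3}\rm
The set $U$ is convex. Each $\varphi=b,\delta,\sigma,f,g$ is differentiable in $u$, and $\nabla_u\varphi$ is continuous in $(x,\mu,u)$. It is bounded by $C_0$ for $b,\delta,\sigma$, and by $C_0(1+|x|+|\mu|_2+|u|)$ for $f,g$.
\end{hypothesis}

The coefficients of \cite{ZC2} have the form $\int\varphi_0(t,x,y,u)\,\mu(dy)$, with Lions derivative $\nabla_y\varphi_0$. For convex $U$ they satisfy Hypotheses \ref{H:1} and \ref{H:3} if $\varphi_0$ has bounded continuous first derivatives in $(x,y,u)$ and is bounded in $t$ at one point $(x,y,u)$.

\begin{definition}\rm
The set $\sU$ of \emph{admissible controls} consists of the progressively measurable $U$-valued processes in $\bL^2$. A control $\bar u\in\sU$ is \emph{optimal} if it minimizes $J$ over $\sU$. It is \emph{locally optimal} if it minimizes $J$ over the intersection of $\sU$ with some $\bL^2$-ball centered at $\bar u$.
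\end{definition}

By \eqref{e:chain} and Theorem \ref{T:SDE}, equation \eqref{e:state} has a unique solution $X^u\in\sS^2$ for each $u\in\sU$. By \eqref{e:embed}, $J(u)$ is finite. When $\kappa>0$, $\sU$ is the class of controls used in \cite{ZC2}.

\section{The stochastic maximum principle}\label{S:6}

Following the sign convention of \cite{ZC2}, define
$$
H:=f-b\cdot p,\qquad\sH:=g-\delta\cdot p-\sigma\cdot q,\qquad G:=(1-\ell)H+\ell\sH ,
$$
so that $G\,dA_t=H\,dt+\sH\,dL_t$. Fix $\bar u\in\sU$, with state $\bar X$ and laws $\bar\mu_t$. We always substitute the adjoint processes $(p_t,q_t)$ for $(p,q)$ and regard $H,\sH,G$ as random functions of $(t,x,\mu,u)$. For any such function $\varphi$, including $\beta$ from \eqref{e:beta} and all derivatives, write
$$
\varphi(t):=\varphi(t,\bar X_t,\bar\mu_t,\bar u_t),\qquad\Delta_v\varphi(t):=\varphi(t,\bar X_t,\bar\mu_t,v)-\varphi(t).
$$
For vector-valued $\varphi$, the symbols $\varphi_x$ and $\varphi_\mu$ denote the matrices whose rows are the corresponding derivatives of the components. The columns of $\sigma$ are $\sigma^1,\dots,\sigma^d$.

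The interaction enters the adjoint equations through the deterministic vector fields
$$
\Lambda_0(y):=\E[\partial_\mu h(\bar X_T,\bar\mu_T)(y)],\qquad
\Lambda_1(t,y):=\E[\partial_\mu H(t)(y)],\qquad
\Lambda_2(t,y):=\E^t[\partial_\mu\sH(t)(y)].
$$
The first order adjoint equation is
\begin{equation}\label{e:p}
\left\{\begin{aligned}
dp_t&=\big(\nabla_xH(t)+\Lambda_1(t,\bar X_t)\big)dt+\nabla_x\sH(t)\,dL_t+\Lambda_2(t,\bar X_t)\,m(dt)+q_t\,dM_t+dN_t,\\
p_T&=-\nabla_xh(\bar X_T,\bar\mu_T)-\Lambda_0(\bar X_T).
\end{aligned}\right.
\end{equation}
Under Hypothesis \ref{H:2} we also consider the $\R^{n\times n}$-valued equation
\begin{equation}\label{e:P}
\left\{\begin{aligned}
dP_t={}&\big(\nabla_x^2G(t)-\beta_x(t)^*P_t-P_t\beta_x(t)\big)dA_t\\
&-\sum_{j=1}^d\big(\sigma^j_x(t)^*P_t\sigma^j_x(t)+\sigma^j_x(t)^*Q^j_t+Q^j_t\sigma^j_x(t)\big)dL_t\\
&+\nabla_y\Lambda_1(t,\bar X_t)\,dt+\nabla_y\Lambda_2(t,\bar X_t)\,m(dt)+\sum_{j=1}^dQ^j_t\,dM^j_t+d\wh N_t,\\
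P_T={}&-\nabla_x^2h(\bar X_T,\bar\mu_T)-\nabla_y\Lambda_0(\bar X_T).
\end{aligned}\right.
\end{equation}

\begin{prop}
Equation \eqref{e:p} has a unique solution $(p,q,N)$. Under Hypothesis \ref{H:2}, equation \eqref{e:P} has a unique solution $(P,Q,\wh N)$.
\end{prop}

\pf The generators in \eqref{e:p} are affine in $(p,q)$ with bounded coefficients. In particular, changing $(p,q)$ by $(y,z)$ changes $\Lambda_1$ by at most $C\E|y_t|$ and $\Lambda_2$ by at most $C\E^t[|y_t|+|z_t|]$. So Hypothesis \ref{H:BSDE}(ii) holds. At $(p,q)=0$,
$$
|\Lambda_2(t,\bar X_t)|^2\le C\big(1+|\bar X_t|^2+\E^t[|\bar X_t|^2+|\bar u_t|^2]\big),
$$
which is $m(dt)\,d\bP$-integrable by \eqref{e:palm}. The other free terms and $p_T$ are square integrable by the growth bounds and \eqref{e:embed}. Hence Theorem \ref{T:BSDE} applies.

Under Hypothesis \ref{H:2}, the second derivatives of $H$ and $\sH$ are bounded by $C(1+|p_t|+|q_t|)\in\bL^2$. Thus the $\Lambda_i$ may be differentiated under the expectations, and by \eqref{e:palm} the free terms in \eqref{e:P} satisfy Hypothesis \ref{H:BSDE}(i). The coefficients of $P$ and $Q$ and the terminal value are bounded, so Theorem \ref{T:BSDE} applies again. \qed

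For a second control $u\in\sU$ write $X:=X^u$, $\mu_t:=\bP_{X_t}$ and $\xi:=X-\bar X$. The Taylor remainder of $\varphi$, with the control frozen at $\bar u$, is
$$
\Rem\varphi(t):=\varphi(t,X_t,\mu_t,\bar u_t)-\varphi(t)-\nabla_x\varphi(t)\cdot\xi_t-\E'[\partial_\mu\varphi(t)(\bar X'_t)\cdot\xi'_t].
$$
It is taken componentwise, and $\Rem h$ is defined in the same way at $t=T$. All our optimality conditions come from the following exact identity.

\begin{lemma}\label{L:id}
For every $u\in\sU$,
\begin{equation}\label{e:id}
J(u)-J(\bar u)=\E[\Rem h]+\E\int_0^T\Rem G(t)\,dA_t+\E\int_0^T\big(G(t,X_t,\mu_t,u_t)-G(t,X_t,\mu_t,\bar u_t)\big)dA_t .
\end{equation}
\end{lemma}

\pf Put $\wh\varphi_t:=\varphi(t,X_t,\mu_t,u_t)-\varphi(t)$, so that $d\xi=\wh\beta\,dA+\wh\sigma\,dM$. Apply It\^o's formula to $p\cdot\xi$. Since $\xi$ is continuous and $N$ is orthogonal to $M$, the bracket term is $q\cdot\wh\sigma\,dL$. For each local martingale term, the square root of the quadratic variation is bounded by a product of two elements of $L^2(\bP)$. So these terms have mean zero by the BDG inequality. Fubini's theorem for the $dt$ part and \eqref{e:swap} for the $dL_t$ part give
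\begin{equation}\label{e:dual}
\E\int_0^T\E'[\partial_\mu G(t)(\bar X'_t)\cdot\xi'_t]\,dA_t=\E\int_0^T\xi_t\cdot\big(\Lambda_1(t,\bar X_t)\,dt+\Lambda_2(t,\bar X_t)\,m(dt)\big).
\end{equation}
Therefore
$$
\E[p_T\cdot\xi_T]=\E\int_0^T\Big(p_t\cdot\wh\beta_t+\ell_tq_t\cdot\wh\sigma_t+\nabla_xG(t)\cdot\xi_t+\E'[\partial_\mu G(t)(\bar X'_t)\cdot\xi'_t]\Big)dA_t .
$$
On the other hand, the terminal condition in \eqref{e:p} and Fubini's theorem show that
$$
J(u)-J(\bar u)=\E\int_0^T\big((1-\ell_t)\wh f_t+\ell_t\wh g_t\big)dA_t+\E[\Rem h]-\E[p_T\cdot\xi_T].
$$
Substitute the first formula into the second and use $\wh G=(1-\ell)\wh f+\ell\wh g-p\cdot\wh\beta-\ell q\cdot\wh\sigma$. \qed

In what follows $\eps$ tends to $0$ through $1,\frac12,\frac13,\dots$, and $u=u^\eps$ is a family of admissible controls. The dependence of $X$, $\mu$, $\xi$ and $\Rem$ on $\eps$ is not displayed.

\begin{lemma}\label{L:rem}
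Let $r_\eps=\eps$ or $r_\eps=\sqrt\eps$, and suppose that $\eta:=\xi/r_\eps$ is bounded in $\sS^8$. Then $|\xi|_{[0,T]}\to0$ almost surely, and
$$
\|\Rem\beta\|_{\bL^4}+\|\Rem\sigma\|_{\bL^4}+\|\Rem G\|_{\bL^1}+\|\Rem h\|_1=o(r_\eps).
$$
\end{lemma}

\pf The first claim holds because $\sum_\eps\E|\xi|^8_{[0,T]}<\infty$. Let $\varphi$ be a component of one of the data. A superscript $\lambda\in[0,1]$ will indicate evaluation at $x=\bar X_t+\lambda\xi_t$, $\mu=\bP_{\bar X_t+\lambda\xi_t}$, $y=\bar X'_t+\lambda\xi'_t$ and $u=\bar u_t$. By \eqref{e:chain},
$$
r_\eps^{-1}\Rem\varphi(t)=\int_0^1\E'\big[(\nabla_x\varphi^\lambda-\nabla_x\varphi^0)\cdot\eta_t+(\partial_\mu\varphi^\lambda-\partial_\mu\varphi^0)\cdot\eta'_t\big]\,d\lambda .
$$
Consider the finite measure $d\lambda\,\Pi(dt,d\omega)\,\bP(d\omega')$. With respect to it, $\eta$ and $\eta'$ are bounded in $L^8$ by \eqref{e:embed}, and the two differences tend to $0$ almost everywhere.

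For $b,\delta,\sigma$ the differences are bounded, so they tend to $0$ in $L^8$. Hence $r_\eps^{-1}\Rem\varphi\to0$ in $\bL^4$. For $f,g$ they are bounded in $L^2$, so they tend to $0$ in $L^{4/3}$. Hence $r_\eps^{-1}\Rem\varphi\to0$ in $\bL^1$. The argument for $h$ is the same with $\bP$ in place of $\Pi$. The assertion about $G$ follows because $p,q\in\bL^2$. \qed

Call a progressively measurable set $\Gamma\subset[0,T]\times\Omega$ \emph{bounded} if $A,\bar X,\bar u,p,q$ are bounded on $\Gamma$, and so are $P,Q$ when Hypothesis \ref{H:2} is assumed. Fix such a set and a point $v\in U$. Then $\Delta_v\beta$ and $\Delta_v\sigma$ are bounded on $\Gamma$. Let $\Gamma_\eps\subset\Gamma$ be any progressively measurable sets such that
\begin{equation}\label{e:spike}
\int_0^T\1_{\Gamma_\eps}(t,\omega)\,dA_t(\omega)\le\eps\qquad\hbox{for every }\omega .
\end{equation}
The \emph{spike variation} $u^\eps$ equals $v$ on $\Gamma_\eps$ and $\bar u$ elsewhere.

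\begin{lemma}\label{L:spike}
For the spike variation, $\eta:=\xi/\sqrt\eps$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $\eta$ is bounded in $\sS^8$. If $\ell\,\Delta_v\sigma=0$ on $\Gamma$, then $\xi/\eps$ is bounded in $\sS^8$.
\item[\rm(ii)] For every $t\in[0,T]$, $\eta_t\to0$ weakly in $L^2(\bP)$. For every bounded measurable matrix-valued $\theta(t,\omega,\omega')$, the process $\E'[\theta\eta'_t]$ is bounded uniformly in $\eps$ and tends to $0$ at every $(t,\omega)$.
\item[\rm(iii)] There are progressively measurable processes $a,c^1,\dots,c^d$ tending to $0$ in $\bL^4$ such that
\begin{equation}\label{e:eta}
d\eta=\big(\beta_x\eta+a+\eps^{-1/2}\1_{\Gamma_\eps}\Delta_v\beta\big)dA+\sum_{j=1}^d\big(\sigma^j_x\eta+c^j+\eps^{-1/2}\1_{\Gamma_\eps}\Delta_v\sigma^j\big)dM^j .
\end{equation}
\end{enumerate}
\end{lemma}

\pf (i) In \eqref{e:stab} we have $D=\int\1_{\Gamma_\eps}\Delta_v\beta\,dA+\int\1_{\Gamma_\eps}\Delta_v\sigma\,dM$. By \eqref{e:spike}, the first integral and the quadratic variation of the second are at most $C\eps$. The second integral vanishes if $\ell\,\Delta_v\sigma=0$ on $\Gamma$. The BDG inequality gives the claim.

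(ii) For $\varphi=\beta,\sigma^j$ write
$$
\eps^{-1/2}\big(\varphi(t,X_t,\mu_t,u^\eps_t)-\varphi(t)\big)=\varphi_x(t)\eta_t+\E'[\varphi_\mu(t)(\bar X'_t)\eta'_t]+s^\varphi_t,
\qquad s^\varphi=\eps^{-1/2}\1_{\Gamma_\eps}\Delta_v\varphi+e^\varphi .
$$
By the Lipschitz property of $\varphi$,
$$
|e^\varphi_t|\le\eps^{-1/2}|\Rem\varphi(t)|+C\1_{\Gamma_\eps}(|\eta_t|+\|\eta_t\|_2).
$$
Since $\Pi(\Gamma_\eps)\le\eps$, part (i) and Lemma \ref{L:rem} show that $e^\varphi\to0$ in $\bL^4$. For any $\psi\in\bL^2$,
$$
\eps^{-1/2}\int_{\Gamma_\eps}|\psi|\,d\Pi\le\|\psi\1_{\Gamma_\eps}\|_{\bL^2}\to0 .
$$
Thus $s^\varphi\to0$ weakly in $\bL^2$. Now $\eta$ solves a linear equation of the form \eqref{e:SDE}, with initial value $0$, with coefficients that do not depend on $\eps$, and with free terms $s^\beta,s^{\sigma^j}$. By Theorem \ref{T:SDE} and \eqref{e:feff}, the map from progressively measurable free terms in $\bL^2$ to the value of the solution at time $t$ is a bounded linear operator into $L^2(\bP)$. Such an operator is weakly continuous, so $\eta_t\to0$ weakly. Testing against $\theta(t,\omega,\cdot)$ gives the second assertion.

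(iii) Take $a_t:=\E'[\beta_\mu(t)(\bar X'_t)\eta'_t]+e^\beta_t$, and define $c^j$ in the same way from $\sigma^j$. They tend to $0$ in $\bL^4$ by (ii) and bounded convergence. \qed

It matters that (ii) holds for every $t$, because $\Pi$ may charge a Lebesgue-null set of times. Put
$$
\Psi_v(t):=\Delta_vG(t)-\tfrac12\ell_t\Tr\big(\Delta_v\sigma(t)^*P_t\,\Delta_v\sigma(t)\big).
$$
Where $\ell\,\Delta_v\sigma=0$, the second term is read as $0$ and $P$ is not needed.

\begin{prop}\label{P:exp}
Suppose that $\ell\,\Delta_v\sigma=0$ on $\Gamma$, or that Hypothesis \ref{H:2} holds. Then the spike variation satisfies
\begin{equation}\label{e:exp}
J(u^\eps)-J(\bar u)=\int_{\Gamma_\eps}\Psi_v\,d\Pi+o(\eps).
\end{equation}
\end{prop}

\pf We estimate the terms of \eqref{e:id} in three steps.

\smallskip
\emph{Step 1.} Let $W:=|\xi|_{[0,T]}+\|\xi\|_{\sS^2}$. The integrand of the last term of \eqref{e:id} vanishes off $\Gamma_\eps$. On $\Gamma_\eps$ it differs from $\Delta_vG(t)$ by at most $C(1+W)W$, by Hypothesis \ref{H:1} and the boundedness of $\Gamma$. By \eqref{e:spike} and $\|W\|_2\to0$, this term equals $\int_{\Gamma_\eps}\Delta_vG\,d\Pi+o(\eps)$.

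If $\ell\,\Delta_v\sigma=0$ on $\Gamma$, the other two terms are $o(\eps)$ by Lemmas \ref{L:spike}(i) and \ref{L:rem}, and \eqref{e:exp} follows. From now on assume Hypothesis \ref{H:2}, and let $\eta=\xi/\sqrt\eps$.

\smallskip
\emph{Step 2.} For scalar $\varphi$ set
$$
\sD\varphi(t):=\eta_t\cdot\nabla^2_x\varphi(t)\eta_t+\E'\big[\eta'_t\cdot\nabla_y\partial_\mu\varphi(t)(\bar X'_t)\eta'_t\big].
$$
Let $\varphi$ be a component of $b,\delta,\sigma,f$ or $g$. Differentiating \eqref{e:chain} once more, we obtain
\begin{align*}
\eps^{-1}\Rem\varphi(t)=\int_0^1(1-\lambda)\,\E'\E''\big[&\eta_t\cdot\nabla_x^2\varphi^\lambda\eta_t+\eta'_t\cdot\nabla_y\partial_\mu\varphi^\lambda\eta'_t\\
&+\eta_t\cdot\theta_1^\lambda\eta'_t+\eta'_t\cdot\theta_2^\lambda\eta''_t\big]\,d\lambda .
\end{align*}
Here $\theta_1^\lambda(t,\omega,\omega')$ collects the two mixed derivatives $\partial_\mu\nabla_x\varphi$ and $\nabla_x\partial_\mu\varphi$, and $\theta_2^\lambda(t,\omega,\omega',\omega'')$ is $\partial_\mu\partial_\mu\varphi$. All are evaluated along the segment as in Lemma \ref{L:rem}.

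The four matrices are bounded and converge almost everywhere to their values at $\lambda=0$, which do not depend on $\eps$. So they converge in $L^4(d\lambda\otimes\Pi\otimes\bP\otimes\bP)$. Products of two factors $\eta,\eta',\eta''$ are bounded in that space. Hence replacing $\lambda$ by $0$ in the matrices produces an error that tends to $0$ in $\bL^2$.

By Lemma \ref{L:spike}(ii), $\E'[\theta_1^0\eta'_t]\to0$ in $\bL^4$, so the third term tends to $0$ in $\bL^2$. For fixed $(t,\omega)$, weak convergence shows that $\E''[\theta_2^0\eta''_t]$ tends to $0$ boundedly in $\omega'$, hence in $L^2(\bP(d\omega'))$. So the fourth term tends to $0$ boundedly at every $(t,\omega)$. We conclude that $\eps^{-1}\Rem\varphi-\frac12\sD\varphi\to0$ in $\bL^2$.

The same argument gives $\eps^{-1}\Rem h-\frac12\sD h\to0$ in $L^2(\bP)$, and $\E[\sD h]=-\E[\eta_T\cdot P_T\eta_T]$ by Fubini's theorem. Since $p,q\in\bL^2$,
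\begin{equation}\label{e:second}
\E[\Rem h]+\E\int_0^T\Rem G(t)\,dA_t=\frac\eps2\Big(\E\int_0^T\sD G(t)\,dA_t-\E[\eta_T\cdot P_T\eta_T]\Big)+o(\eps).
\end{equation}

\smallskip
\emph{Step 3.} Write \eqref{e:eta} as $d\eta=\alpha\,dA+\sum_j\gamma^j\,dM^j$. By It\^o's formula and the orthogonality of $\wh N$ and $M$,
\begin{align*}
d(\eta\cdot P\eta)={}&\eta\cdot(dP)\eta+(\alpha\cdot P\eta+\eta\cdot P\alpha)\,dA+\sum_j\big(\gamma^j\cdot P\gamma^j+\gamma^j\cdot Q^j\eta+\eta\cdot Q^j\gamma^j\big)dL\\
&+\sum_j\big(\gamma^j\cdot P_-\eta+\eta\cdot P_-\gamma^j\big)dM^j .
\end{align*}
For fixed $\eps$ we have $\gamma^j\in\bL^4$, so $(\int_0^T|\gamma^j|^2dL)^{1/2}\in L^4(\bP)$ by \eqref{e:feff}. Also $\eta\in\sS^4$, $P\in\sS^2$, and the martingale part of $P$ is square integrable. By H\"older's and the BDG inequalities, all local martingale terms have mean zero.

Insert \eqref{e:P} and \eqref{e:eta}. The quadratic forms in $\eta$ that contain $\beta_x$ or $\sigma_x^j$ cancel. The terms with $\nabla_x^2G$, $\nabla_y\Lambda_1$ and $\nabla_y\Lambda_2$ have total expectation $\E\int_0^T\sD G\,dA$, by \eqref{e:swap} as in \eqref{e:dual}. Hence
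$$
\E[\eta_T\cdot P_T\eta_T]=\E\int_0^T\sD G(t)\,dA_t+\frac1\eps\int_{\Gamma_\eps}\ell\,\Tr(\Delta_v\sigma^*P\Delta_v\sigma)\,d\Pi+\mathcal E ,
$$
where, with $z:=|a|+\sum_j|c^j|$,
$$
|\mathcal E|\le C\int(|P|+|Q|)(|\eta|+z)z\,d\Pi+C\eps^{-1/2}\int_{\Gamma_\eps}(|\eta|+z)\,d\Pi .
$$
In the last integral we used that $P$ and $Q$ are bounded on $\Gamma$. The first term tends to $0$ by H\"older's inequality with exponents $2,4,4$. The second is at most $C\eps^{-1/2}\Pi(\Gamma_\eps)^{3/4}\le C\eps^{1/4}$. Combining this with \eqref{e:second} and Step 1 proves \eqref{e:exp}. \qed

We come to the main result.

\begin{theorem}[Stochastic maximum principle]\label{T:SMP}
Let $S$ be a strictly increasing subordinator with drift $\kappa\ge0$, let $U$ be a non-empty Borel set, and assume Hypothesis \ref{H:1}. Let $\bar u\in\sU$ be locally optimal, and let $(p,q,N)$ solve \eqref{e:p}.
\begin{enumerate}
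\item[\rm(i)] For $dt\,d\bP$-a.e.\ $(t,\omega)\notin\sR$,
\begin{equation}\label{e:mp1}
\Delta_vH(t)\ge0\qquad\hbox{for all }v\in U.
\end{equation}
\item[\rm(ii)] Assume also Hypothesis \ref{H:2}, and let $P$ be given by \eqref{e:P}. Then $dL_t\,d\bP$-a.e.,
\begin{equation}\label{e:mp2}
\kappa\,\Delta_vH(t)+\Delta_v\sH(t)-\tfrac12\Tr\big(\Delta_v\sigma(t)^*P_t\,\Delta_v\sigma(t)\big)\ge0\qquad\hbox{for all }v\in U.
\end{equation}
If $\sigma$ does not depend on $u$, then \eqref{e:mp2}, without the trace term, holds under Hypothesis \ref{H:1} alone.
\item[\rm(iii)] Under Hypotheses \ref{H:1} and \ref{H:3}, $\Pi$-a.e.,
\begin{equation}\label{e:mp3}
\big((1-\ell_t)\nabla_uH(t)+\ell_t\nabla_u\sH(t)\big)\cdot(v-\bar u_t)\ge0\qquad\hbox{for all }v\in U.
\end{equation}
\end{enumerate}
\end{theorem}

\pf The three expressions are continuous in $v$ and $U$ is separable. It is therefore enough to prove each inequality almost everywhere for a fixed $v$.

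Off $\sR$ we have $\Pi=dt\,d\bP$ and $\Psi_v=\Delta_vH$. On $\sR$ we have $\Pi=(1+\kappa)\,dL_t\,d\bP$, and $(1+\kappa)\Psi_v$ is the left side of \eqref{e:mp2}. Suppose that (i) or (ii) fails for $v$. Then there are $c_0>0$ and a bounded set $\Gamma$, contained in $\sR^c$ or in $\sR$ respectively, with $\Pi(\Gamma)>0$ and $\Psi_v\le-c_0$ on $\Gamma$. In every case the assumption of Proposition \ref{P:exp} is met.

Choose an integer $K$ with $A<K$ on $\Gamma$. The $K/\eps$ sets
$$
\Gamma\cap\{(i-1)\eps\le A<i\eps\},\qquad1\le i\le K/\eps,
$$
cover $\Gamma$. Each satisfies \eqref{e:spike} because $A$ is continuous. Let $\Gamma_\eps$ be one of largest measure, so that $\Pi(\Gamma_\eps)\ge\eps\Pi(\Gamma)/K$. Proposition \ref{P:exp} gives
$$
J(u^\eps)-J(\bar u)\le-c_0\,\eps\,\Pi(\Gamma)/K+o(\eps)<0
$$
for small $\eps$. As $\|u^\eps-\bar u\|^2_{\bL^2}\le C\eps$, this contradicts local optimality. This proves (i) and (ii).

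For (iii), let $\Gamma$ be any bounded set and take $u^\eps:=\bar u+\eps\1_\Gamma(v-\bar u)\in\sU$. The integrands of $D$ in \eqref{e:stab} are bounded by $C\eps$, so $\xi/\eps$ is bounded in $\sS^8$. By Lemmas \ref{L:id} and \ref{L:rem}, for small $\eps$,
$$
0\le\frac{J(u^\eps)-J(\bar u)}\eps=\int_\Gamma\int_0^1\nabla_uG\big(t,X_t,\mu_t,\bar u_t+\lambda\eps(v-\bar u_t)\big)\cdot(v-\bar u_t)\,d\lambda\,d\Pi+o(1).
$$
The integrand converges almost everywhere and is bounded in $L^2$. Hence $\int_\Gamma\nabla_uG(t)\cdot(v-\bar u_t)\,d\Pi\ge0$. Since $\Gamma$ is an arbitrary bounded set, \eqref{e:mp3} follows. \qed

\begin{remark}\rm
(i) If $\kappa=0$, then $\sR$ is $dt\,d\bP$-null. So \eqref{e:mp1} holds $dt\,d\bP$-a.e.\ on $[0,T]\times\Omega$, and the term with $H$ disappears from \eqref{e:mp2}. Without interaction the $\Lambda_i$ vanish, and \eqref{e:mp1}--\eqref{e:mp2} have the form found in \cite{ZC3}.

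(ii) Let $\kappa>0$ and let the data be as in \cite{ZC2}. By Remark \ref{R:palm}, $\E^t[\,\cdot\,]\,m(dt)=\kappa^{-1}\E[\,\cdot\,\1_{\sR}(t)]\,dt$. So the drift of \eqref{e:p} is $F(t;p,q)\,dt$, where $F$ is the generator of the adjoint equation in \cite{ZC2}. That equation is solved in $\wt\bF$. Let $(p,q)$ be the $\bF'$-optional projection of its solution. As $F$ is affine with $\bF'$-adapted coefficients, conditioning shows that
$$
p_t-\int_0^tF(s;p,q)\,ds\qquad\hbox{and}\qquad p_tM^j_t-\int_0^tM^j_sF(s;p,q)\,ds-\int_0^tq^j_s\,dL_s
$$
are $\bF'$-martingales. Thus the first of them has bracket $\int q^j\,dL$ with $M^j$, which means that $(p,q)$ solves \eqref{e:p}. Integrating \eqref{e:mp3} with $v=u_t$ against $\Pi$ now gives the variational inequality of \cite[Theorem 6.7]{ZC2}.
\end{remark}

\section{Sufficient conditions for optimality}\label{S:7}

Identity \eqref{e:id} shows that $\bar u$ is optimal as soon as $\Rem h\ge0$ and the sum of the two integrals is non-negative for every $u\in\sU$. This extends the criterion of \cite[Theorem 7.1]{ZC2} to all $\kappa\ge0$. We also give a pointwise criterion of the classical Arrow type, in which $U$ need not be convex. Call $\varphi(x,\mu)$ \emph{convex} if $(x,\zeta)\mapsto\varphi(x,\bP_\zeta)$ is convex on $\R^n\times L^2(\bP;\R^n)$. Convexity in $(x,\mu,u)$ is defined likewise.

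\begin{theorem}\label{T:suff}
Assume Hypothesis \ref{H:1}. Let $\bar u\in\sU$, and let $(p,q,N)$ solve \eqref{e:p}. Suppose that $h$ is convex and that for $\Pi$-a.e.\ $(t,\omega)$:
\begin{enumerate}
\item[\rm(i)] $\underline G(t,x,\mu):=\inf_{v\in U}G(t,x,\mu,v)$ is finite and convex in $(x,\mu)$;
\item[\rm(ii)] $G(t)=\underline G(t,\bar X_t,\bar\mu_t)$.
\end{enumerate}
Then $\bar u$ is optimal. In particular, if Hypothesis \ref{H:3} holds, $h$ is convex and $G$ is convex in $(x,\mu,u)$, then $\bar u$ is optimal if and only if \eqref{e:mp3} holds $\Pi$-a.e.
\end{theorem}

\pf Let $u\in\sU$, and fix $(t,\omega)$ at which (i) and (ii) hold. For $\lambda\in\R$ put
$$
\psi(\lambda):=\underline G(t,\bar X_t+\lambda\xi_t,\bP_{\bar X_t+\lambda\xi_t}),\qquad
\chi(\lambda):=G(t,\bar X_t+\lambda\xi_t,\bP_{\bar X_t+\lambda\xi_t},\bar u_t).
$$
The convex function $\psi$ lies below the differentiable function $\chi$ and touches it at $0$. So every subgradient of $\psi$ at $0$ equals $\frac{d\chi}{d\lambda}(0)$, and
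$$
G(t,X_t,\mu_t,u_t)\ge\psi(1)\ge\chi(0)+\frac{d\chi}{d\lambda}(0).
$$
By \eqref{e:chain}, this says that the two integrands in \eqref{e:id} have a non-negative sum. Convexity gives $\Rem h\ge0$. Hence $J(u)\ge J(\bar u)$.

In the last assertion, necessity is Theorem \ref{T:SMP}(iii). Conversely, \eqref{e:mp3} and convexity in $u$ imply (ii). The partial infimum $\underline G$ of a jointly convex function over the convex set $U$ is convex. It never equals $+\infty$ and is finite at one point, so it is finite everywhere. Thus (i) holds. \qed

\section{Examples}\label{S:8}

In both examples $n=d=1$, $U=\{0,1\}$, and the state is
\begin{equation}\label{e:ex}
X_t=\int_{(0,t]}u_s\,dB_{L_s}.
\end{equation}
In the first one an agent is paid at rate $c>0$ for switching its noise on, and is charged for the variance of the population:
\begin{equation}\label{e:exJ}
J(u)=\E\int_0^T\big(e^{-L_t}\,\E[X_t^2]-c\,u_t\big)\,dL_t .
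\end{equation}
Here $g(t,x,\mu,u)=e^{-L_t}\int y^2\mu(dy)-cu$, $\sigma=u$, and the other data vanish. Hypotheses \ref{H:1} and \ref{H:2} hold. Put
\begin{equation}\label{e:w}
w(t):=\int_t^T\E^s[e^{-L_s}]\,m(ds)=\E\int_t^Te^{-L_s}\,dL_s=\E[e^{-L_t}]-\E[e^{-L_T}].
\end{equation}
For the stable subordinator with Laplace exponent $\lambda^\alpha$, $0<\alpha<1$, this is $E_\alpha(-t^\alpha)-E_\alpha(-T^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function.

\begin{prop}\label{P:ex}
For the problem \eqref{e:ex}--\eqref{e:exJ} and $\bar u\in\sU$, the following are equivalent: {\rm(a)} $\bar u$ is optimal; {\rm(b)} \eqref{e:mp2} holds $dL_t\,d\bP$-a.e.; {\rm(c)} $\bar u_t=\1_{\{w(t)<c\}}$, $dL_t\,d\bP$-a.e.
\end{prop}

\pf Theorem \ref{T:SMP} shows that (a) implies (b). We have $\Lambda_2(t,y)\,m(dt)=-2y\,dw(t)$. So the adjoint equations are solved by
$$
p_t=-2w(t)\bar X_t,\qquad q_t=-2w(t)\bar u_t\1_{\sR}(t),\qquad P_t=-2w(t),
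$$
with $N$, $Q$ and $\wh N$ equal to zero. On $\sR$ the left side of \eqref{e:mp2} is
$$
(2w(t)\bar u_t-c)(v-\bar u_t)+w(t)(v-\bar u_t)^2=(w(t)-c)(v-\bar u_t),
$$
because $v^2=v$ on $U$. By \eqref{e:w} the atomless measure $-dw$ is equivalent to $m$ on $[0,T]$, so $\{w=c\}$ is $m$-null. Thus (b) implies (c). Finally, $\E[X_t^2]=\E\int_0^tu_s\,dL_s$, and Fubini's theorem gives $J(u)=\E\int_0^T(w(s)-c)u_s\,dL_s$. So (c) implies (a). \qed

\begin{remark}\rm
This example shows that three features of Theorem \ref{T:SMP} are needed.

(i) \emph{The second order term.} Let $c<w(0)$. On $\{c/2<w<c\}$, which has positive $m$-measure, the optimal control is $1$. Condition \eqref{e:mp2} with $v=0$ and without the trace term would read $c-2w\ge0$ there, which is false.

(ii) \emph{The Palm expectation.} If $\E^t$ were replaced by $\E$ in $\Lambda_2$, the same computation would give the switching rule with $\wt w(t):=\int_t^T\E[e^{-L_s}]\,m(ds)$ in place of $w$. The identity $\wt w\equiv w$ means that $y(t):=\E[e^{-L_t}]$ solves $dy=-y\,dm$, so that $\E[e^{-L_T}]=e^{-\E L_T}$. By Jensen's inequality this is impossible unless $L_T$ is deterministic. In all other cases the modified rule is wrong for some $c$.

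(iii) \emph{The third clock.} Let $S_r:=\sum_{j\ge1}e^{-j^2}\pi^j_r$, where the $\pi^j$ are independent Poisson processes of rate one. This subordinator satisfies \eqref{e:S} with $\kappa=0$. For each $r$, the Borel--Cantelli lemma shows that $\pi^j_r\le j$ for all large $j$. So $S_r$ lies almost surely in one of the compact sets
$$
K_i:=\Big\{\sum_{j\ge1}n_je^{-j^2}:\ n_j\in\{0,1,\dots,i+j\}\Big\},\qquad i\ge1 .
$$
For every $l$, the set $K_i$ is covered by $(i+l+1)^l$ intervals of length $\sum_{j>l}(i+j)e^{-j^2}$. Hence it is Lebesgue-null, and $m(dt)$ is singular to $dt$. In view of Remark \ref{R:palm}, the measures $dt$, $dL_t$ and $m(dt)$ are almost surely mutually singular. The non-zero drift $-2\,dw$ of $P$ is therefore singular to $dt+dL_t$, and $P$ solves no backward equation whose drift uses only these two clocks.
\end{remark}

The second example concerns assumption \eqref{e:S}. If $S$ is a compound Poisson process, then $B_L$ has jumps, and controls in \eqref{e:ex} are taken to be predictable.

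\begin{prop}\label{P:CP}
Let $\kappa=0$, $\lambda:=\nu(0,\infty)<\infty$ and $\nu(0,T]>0$. For $\theta^2>\lambda$ put $h(x):=\lambda x^2-\sin^2(\theta x)$ and $J(u):=\E[h(X_T)]$, with $X$ given by \eqref{e:ex}. Then $\bar u\equiv0$ minimizes $J$ over predictable $\{0,1\}$-valued controls, but \eqref{e:mp2} fails at every $(t,\omega)$.
\end{prop}

\pf On $(0,\infty)$ the process $L$ increases only by jumps, at the positive values $\tau_1<\tau_2<\cdots$ taken by $S$. The jumps are independent exponential variables with mean $1/\lambda$, independent of the $\tau_i$. As $\bP(\tau_1\le T)>0$, the measure $dL_t\,d\bP$ on $(0,T]\times\Omega$ is not zero. The jump of $B_L$ at $\tau_i$ has mean $0$ and variance $1/\lambda$ and is independent of $\sF'_{\tau_i-}$.

Let $V:=\sum_{\tau_i\le T}u_{\tau_i}$. Then $\lambda\E[X_T^2]=\E V$, and $X_T=0$ on $\{V=0\}$. Therefore
$$
J(u)\ge\E V-\bP(V\ge1)\ge0=J(0).
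$$
For $\bar u\equiv0$ we have $\bar X\equiv0$, $p=q=0$ and $P\equiv2\theta^2-2\lambda$. At $v=1$ the left side of \eqref{e:mp2} equals $\lambda-\theta^2<0$. \qed

\end{document}
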